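\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\one}{\bm{1}}
\newcommand{\vb}{\bm{b}}\newcommand{\vc}{\bm{c}}\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}\newcommand{\vg}{\bm{g}}\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}\newcommand{\vr}{\bm{r}}\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}\newcommand{\vv}{\bm{v}}\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}\newcommand{\vy}{\bm{y}}\newcommand{\vz}{\bm{z}}
\newcommand{\vn}{\bm{\nu}}\newcommand{\vm}{\bm{\mu}}
\newcommand{\vl}{\bm{\lambda}}\newcommand{\sg}{\bm{\sigma}}
\newcommand{\T}{^{\intercal}}
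\newcommand{\Ord}{\mathcal{O}}
\newcommand{\nns}{\mathsf{C}_{\mathsf{NNS}}}
\newcommand{\nnp}{\mathsf{C}_{\mathsf{NNP}}}
\newcommand{\sage}{\mathsf{C}_{\mathsf{SAGE}}}
\newcommand{\age}{\mathsf{C}_{\mathsf{AGE}}}
\newcommand{\psage}{\mathsf{C}_{\mathsf{SAGE}}^{\mathsf{POLY}}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Sig}{Sig}
\DeclareMathOperator{\Newt}{Newt}

\title{Exactness of Conditional SAGE Certificates\\ via Newton Sets and Tropical Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional SAGE certificate writes a signomial as a sum of signomials which are nonnegative on a set $X$ and have at most one negative term each. Murray, Chandrasekaran, and Wierman asked for which exponents and which sets $X$ every $X$-nonnegative signomial has such a certificate. We answer this question for all real exponents and all convex sets, which may be unbounded and need not be polyhedral. Two conditions are necessary and sufficient: a combinatorial condition on the faces of a Newton set, and tropical convexity of a linear image of $X$ enlarged by an order cone. The classification extends to prescribed coefficient signs and to polynomials on sign-symmetric sets. Over a polytope, the relaxation is exact for a sign pattern precisely when every signomial with that pattern has a convex set of minimizers. Deciding exactness over polyhedra is coNP-complete.

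\medskip
\noindent\textbf{Keywords: global optimization, SAGE certificates, signomial programming, tropical convexity, moment problems.}
\end{abstract}

\section{Introduction}

A signomial is a real linear combination of exponentials $\vx\mapsto\exp(\al_i\cdot\vx)$. Signomials model the power laws of engineering design, and after a logarithmic change of variables they include all polynomials on the positive orthant. Deciding whether a signomial is nonnegative on a convex set $X$ is NP-hard \cite{MK}, but it becomes a convex problem when at most one coefficient is negative. Sums of $X$-nonnegative signomials of this special kind are called \emph{$X$-SAGE}. Chandrasekaran and Shah introduced them for $X=\R^n$ \cite{CS}. Murray, Chandrasekaran, and Wierman extended them to arbitrary $X$, and showed that relative entropy programming recognizes them whenever $X$ is a tractable convex set \cite{MCW}.

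For any family of nonnegativity certificates, one wants to know when nothing is lost by using it. For sums of squares this was settled by Hilbert \cite{Hilbert}, and on real varieties by Blekherman, Smith, and Velasco \cite{BSV}. The article \cite{MCW} closes with the corresponding question, which it singles out as the most fundamental one: for which exponents $\al$ and which sets $X$ is every $X$-nonnegative signomial $X$-SAGE? We call such a pair $(\al,X)$ \emph{exact}.

The primary contribution of this article is a classification of exact pairs with $X$ convex. The answer involves no exponentials and no coefficients. The behavior of $X$ at infinity orders the terms of a signomial, through the faces of a convex set which generalizes the Newton polytope. A pair is exact if and only if connected lower sets of this order are faces, and the image of $X$ under $\al$ becomes closed under entrywise maximum once the order-reversing vectors are added to it.

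\subsection{Outline and contributions}

Section \ref{sec:back} recalls the conditional SAGE cones and what is known about their exactness. Section \ref{sec:sig} states and proves the classification (Theorem \ref{thm:main}). The proof rests on a representation theorem for convex cones closed under maxima and geometric means (Proposition \ref{prop:rep}). It also gives a method for recovering minimizers from the dual relaxation.

Section \ref{sec:signs} shows that sign constraints on coefficients can be absorbed into $X$, so that the same theorem classifies exact sign patterns. We determine all convex domains on which the known exactness theorem for Newton simplices remains true (Corollary \ref{cor:simplex}). We then prove that over a polytope, SAGE is exact for a sign pattern if and only if all signomials with that pattern have convex sets of minimizers (Theorem \ref{thm:compact}). In that case the relaxation stays exact under any number of nonconvex constraints with the same pattern. Theorem \ref{thm:conp} settles the complexity of deciding exactness. Section \ref{sec:poly} treats conditional SAGE polynomials, for which one further condition is needed (Theorem \ref{thm:poly}).

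\subsection{Notation and preliminary definitions}

The exponents $\al_i$ are the rows of $\al\in\R^{m\times n}$, and we also regard them as points of $\R^n$. We write $\Sig(\al,\vc)$ for $\vx\mapsto\vc\T\exp(\al\vx)$. Scalar functions act entrywise on vectors. The entrywise product and maximum are $\vu\odot\vv$ and $\vu\vee\vv$, and the geometric mean is $\sqrt{\vu\odot\vv}$. For $S\subset[m]$, the vector $\one_S$ is the indicator of $S$, and $\vy_S$ and $Y_S$ denote coordinate projections. The dual of a cone $K$ is $K^\dagger$. Faces of convex sets are meant in the sense of \cite[Section 18]{Rock}, so they need not be proper or exposed.

A set $K\subset\R^m$ with $K+\R\one=K$ is \emph{tropically convex} if it is closed under $\vee$ \cite{DS}. A halfspace $\{\vy:\vn\T\vy\geq b\}$ with $\one\T\vn=0$ is tropically convex when $\vn$ has exactly one negative entry.

\section{Background}\label{sec:back}

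\subsection{Conditional SAGE cones and their duals}

Throughout, $X\subset\R^n$ is nonempty and convex. Nonnegativity on $X$ depends only on the set
\[
Y=\al X+\R\one\subset\R^m .
\]
We call any nonempty convex $Y\subset\R^m$ with $Y+\R\one=Y$ a \emph{lifted domain}. Every lifted domain arises in this way, by taking $\al$ to be the identity and $X=Y$. The cones of \cite{MCW} are
\begin{align*}
\nns(Y)&=\{\vc:\vc\T\exp\vy\geq0\text{ for all }\vy\in Y\},\\
\age(i,Y)&=\{\vc\in\nns(Y):c_j\geq0\text{ for all }j\neq i\},\qquad
\sage(Y)=\textstyle\sum_{i=1}^m\age(i,Y).
\end{align*}
We say $Y$ is \emph{exact} if $\sage(Y)=\nns(Y)$. On the dual side we use
\[
Z=\cl\exp Y,\qquad M=\conv Z,\qquad T=\sage(Y)^\dagger .
\]
Since $Z$ is a closed cone in the nonnegative orthant, it has a compact base. Hence $M$ is closed, $M=\nns(Y)^\dagger\subset T$, and every extreme ray of $M$ lies in $Z$.

The next two lemmas are essentially known; see \cite[Sections 3.1 and 3.2]{MCW}, \cite{Newton}, and \cite[Theorem 5.4]{MNT}. We include proofs because we allow monomials to be linearly dependent on $X$.

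\begin{lemma}\label{lem:cancel}
Every $\vc\in\sage(Y)$ is a sum of vectors $\vc^{(i)}\in\age(i,Y)$ with each $c^{(i)}_j$ between $0$ and $c_j$. Consequently $\sage(Y)$ is closed, and $Y$ is exact if and only if $T=M$.
\end{lemma}
\begin{proof}
Choose a decomposition minimizing $\sum_i\max(0,-c^{(i)}_i)$; the sublevel sets of this function are compact. If $c^{(i)}_i<0<c^{(j)}_i$, then moving $\epsilon\vc^{(i)}$ from the $i^{\text{th}}$ summand to the $j^{\text{th}}$ gives a better decomposition for small $\epsilon>0$. So there is no cancellation in any coordinate. Bounded sequences therefore have bounded decompositions, which gives closedness.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $Q_i=\{\vr\in\R^m_+:r_i=0\}$.
\begin{enumerate}
\item[(a)] $T=\bigcap_i\cl\exp(Y+Q_i)$, and $T$ is closed under $\vee$ and geometric means.
\item[(b)] If $\vv\in T$ and $v_i>0$, then some $\vz\in Z$ has $\vz\leq\vv$ and $z_i=v_i$.
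\item[(c)] If $K\supset Y$ is closed and tropically convex, then $\log\vv\in K$ for every positive $\vv\in T$. In particular, $Y$ is exact whenever $\cl Y$ is tropically convex.
\end{enumerate}
\end{lemma}
\begin{proof}
A vector lies in $\age(i,Y)$ if and only if it is nonnegative on $\exp(Y+Q_i)$. The latter set is a convex cone, because its slice $v_i=1$ consists of the vectors in that hyperplane which dominate $\exp\vy$ for some $\vy\in Y$ with $y_i=0$. This gives the formula in (a). Each $Y+Q_i$ is convex and closed under $\vee$, which gives the rest of (a). Part (b) follows by approximating $\vv$ from $\exp(Y+Q_i)$ and passing to a subsequence.

For (c), fix $\epsilon>0$. By (a) there are $\vy^{(i)}\in Y$ with $\vy^{(i)}\leq\log\vv+\epsilon\one$ and $y^{(i)}_i\geq\log v_i-\epsilon$. Their maximum lies in $K$ and is within $\epsilon$ of $\log\vv$. The last claim holds because positive vectors are dense in $T$.
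\end{proof}

\subsection{Known conditions for exactness}

Most earlier work concerns $X=\R^n$. There SAGE certifies every nonnegative signomial whose Newton polytope is a simplex and whose non-vertex coefficients are nonpositive \cite{IdW,Newton,Wang}. Further sufficient conditions appear in \cite{Newton,Wang,FFT}. Forsg{\aa}rd and de Wolff characterized exactness for \emph{generic} exponents by means of regular subdivisions \cite[Theorem 9.1]{FdW}.

For other sets $X$, Murray, Naumann, and Theobald developed a theory of sublinear circuits and showed that $T$ is convex in logarithmic coordinates \cite{MNT}. Averkov, Ellwanger, Theobald, and de Wolff extended the simplex theorem to intervals \cite[Theorem 4.4]{AETW}. In higher dimensions they obtained a decomposition under a convexity hypothesis in moment space, but its summands can have several negative terms. Multiplier hierarchies certify all \emph{positive} signomials on compact convex sets \cite{WJYP,DM}, which is a different matter from equality of the cones.

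The interplay of ordinary and tropical convexity also appears in the tropicalization of moment cones \cite{BRSVY} and of graph profiles \cite{BR}. Those works compare logarithmic limits, whereas exactness concerns the cones themselves.

\section{Exactness for signomials}\label{sec:sig}

Section \ref{sec:state} introduces the faces of a pair $(\al,X)$ and states the classification. The next two subsections prove it. We finish with consequences and examples.

\subsection{The Newton set and the main theorem}\label{sec:state}

Let $\dom\sigma_X=\{\vb:\sup_{\vx\in X}\vb\T\vx<\infty\}$. This is a convex cone, which need not be closed.

\begin{definition}[Newton set and faces]
The Newton set of $(\al,X)$ is
\[
\Newt(\al,X)=\conv\{\al_1,\ldots,\al_m\}+\dom\sigma_X .
\]
A nonempty $S\subset[m]$ is a \emph{face} if $S=\{i:\al_i\in G\}$ for some face $G$ of $\Newt(\al,X)$.
\end{definition}

For $X=\R^n$ the Newton set is the Newton polytope. For bounded $X$ it is $\R^n$, and $[m]$ is the only face. The following lemma shows that faces depend only on $Y$.

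\begin{lemma}\label{lem:faces}
For nonempty $S\subset[m]$ the following are equivalent.
\begin{enumerate}
\item[(a)] $S$ is a face.
\item[(b)] If $\vn\T\vy$ is bounded below on $Y$ and $\vn$ is nonnegative off $S$, then $\vn$ is zero off $S$.
\item[(c)] $\vz\odot\one_S\in Z$ for every $\vz\in Z$.
\item[(d)] Some vector in $Z$ has support $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $\vn\T\vy$ is bounded below on $Y$ if and only if $\one\T\vn=0$ and $-\al\T\vn\in\dom\sigma_X$.

(a)$\Rightarrow$(b). Let $G$ be a face defining $S$, and suppose $\vn$ violates (b) with $\nu_j>0$ for some $j\notin S$. Scale $\vn$ so that its positive and negative parts $\vn^+,\vn^-$ each sum to one. The point $\vp=\al\T\vn^-$ lies in $G$, and $\vp\in\al\T\vn^++\dom\sigma_X$. With $\epsilon=\nu_j/2$ we get $\vp\in\epsilon\al_j+(1-\epsilon)\Newt(\al,X)$. Hence $\al_j\in G$, a contradiction.

(b)$\Rightarrow$(a). Let $\vp=\al\T\one_S/|S|$ and let $G$ be the smallest face containing $\vp$. Then $\al_i\in G$ for $i\in S$. If $\al_j\in G$, then $\vp=\epsilon\al_j+(1-\epsilon)(\al\T\vl+\vb)$ for some $\epsilon\in(0,1)$, probability vector $\vl$, and $\vb\in\dom\sigma_X$. Applying (b) to $\vn=\epsilon\ve_j+(1-\epsilon)\vl-\one_S/|S|$ gives $j\in S$.

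(b)$\Rightarrow$(c). Let $K=\cl(Y+\cone\{\ve_j:j\notin S\})$. By (b), every linear function bounded below on $K$ is zero off $S$. So $K$ contains $\vy-t\one_{[m]\setminus S}$ for all $\vy\in Y$ and $t>0$. Thus there are points of $Y$ whose coordinates tend to $\vy_S$ on $S$ and to $-\infty$ off $S$. This proves (c) for $\vz=\exp\vy$, and the general case follows by continuity.

Clearly (c) implies (d). Finally, if $\exp\vy^{(k)}$ converges to a vector with support $S$, then any $\vn$ violating (b) has $\vn\T\vy^{(k)}\to-\infty$, which is impossible.
\end{proof}

By (c), nonempty intersections of faces are faces. Let $F(i)$ be the smallest face containing $i$, and define a preorder by
\[
j\preceq i\quad\Longleftrightarrow\quad j\in F(i).
\]
A \emph{lower set} is a nonempty $D\subset[m]$ with $F(i)\subset D$ for all $i\in D$; equivalently, it is a union of faces. It is \emph{connected} if the graph joining comparable elements of $D$ is connected. The maximal connected lower sets partition $[m]$ and are called \emph{components}. The \emph{order cone} of a lower set $D$ is
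\[
\Ord_D=\{\vr\in\R^D:r_j\geq r_i\text{ whenever }j\preceq i\}.
\]
Decomposing $\vr\in\Ord_D$ by its superlevel sets gives
\begin{equation}\label{eq:layer}
\vr=(\min_j r_j)\one+\textstyle\sum_k t_k\one_{D_k}\quad\text{with }t_k>0\text{ and lower sets }D_k\subset D .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\al$ be any real matrix, let $X$ be nonempty and convex, and let $Y=\al X+\R\one$. Every $X$-nonnegative signomial over $\al$ is $X$-SAGE if and only if
\begin{enumerate}
\item[(I)] every connected lower set is a face, and
\item[(II)] for every component $U$, the set $\cl(Y_U+\Ord_U)$ is tropically convex.
\end{enumerate}
\end{theorem}

For bounded $X$ the theorem says that $Y$ is exact if and only if $\cl Y$ is tropically convex. For unbounded $X$ neither condition implies the other, as Section \ref{sec:ex1} shows.

\subsection{Extreme rays of the dual cone}

Call $K\subset\R^d_+$ \emph{admissible} if it is a closed convex cone which contains a positive vector and is closed under $\vee$ and geometric means. The set $L(K)=\{\vy:\exp\vy\in K\}$ is then closed and convex. A \emph{support of $K$} is the support of a nonzero vector of $K$. We say $K$ is \emph{indecomposable} if $[d]$ is not a disjoint union of two supports.

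Let $\vw\in K$ have support $S$, and let $\vu\in K$. Repeated geometric means give $\vu^{1-\theta}\odot\vw^\theta\in K$ for $\theta=2^{-k}$, and in the limit $\vu\odot\one_S\in K$. Hence $\vu\odot(\one+t\one_S)\in K$ for $t\geq0$, so
\[
L(K)+\Ord(K)=L(K),\qquad\text{where}\quad\Ord(K)=\R\one+\cone\{\one_S:S\text{ a support of }K\}.
\]
Conversely, if $S$ is nonempty and $\vy+t\one_S\in L(K)$ for all $t\geq0$, then $S$ is a support of $K$, because $e^{-t}\exp(\vy+t\one_S)\to\exp(\vy)\odot\one_S$.

The key step is that faces of $K$, exposed or not, are also flat in logarithmic coordinates.

\begin{lemma}\label{lem:blocks}
Let $K$ be admissible and let $\vv\in K$ be positive. There is a partition of $[d]$ such that
\[
W=\{\vu:\vv\odot(\one\pm\epsilon\vu)\in K\text{ for some }\epsilon>0\}
\]
is the space of all vectors which are constant on each block.
\end{lemma}
\begin{proof}
The set $\mathcal{D}=\{\vu:\vv\odot(\one+\epsilon\vu)\in K\text{ for some }\epsilon>0\}$ is a convex cone containing $\pm\one$, and $W=\mathcal{D}\cap-\mathcal{D}$ is a subspace. Choose $\vu\in W$ generically, so that $u_i=u_j$ only if all vectors of $W$ agree at $i$ and $j$. Scale it so that $\|\vu\|_\infty<1$ and $\vv\odot(\one\pm\vu)\in K$. It suffices to show that $h(\vu)\in\mathcal{D}$ for every real function $h$ on the set of entries of $\vu$.

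For $s\in(-1,1)$ we have
\[
\big(\vv\odot(\one+\vu)\big)\vee(1+s)\vv=(1+s)\,\vv\odot\Big(\one+\frac{(\vu-s\one)^+}{1+s}\Big),
\]
so $(\vu-s\one)^+\in\mathcal{D}$. A function on the entries of $\vu$ with nondecreasing slopes is an affine function plus a nonnegative combination of these hinge functions. Therefore $h(\vu)\in\mathcal{D}$ for every such $h$.

The geometric mean of $\vv\odot(\one+\vu)$ and $\vv\odot(\one-\vu)$ shows that $g(\vu)\in\mathcal{D}$ for $g(s)=\sqrt{1-s^2}$. Now let $h$ be arbitrary. Since $g$ is strictly concave, $h-\kappa g$ has nondecreasing slopes for large $\kappa>0$. Thus $h(\vu)=\kappa g(\vu)+(h-\kappa g)(\vu)\in\mathcal{D}$.
\end{proof}

We combine this with the following fact, which underlies Klee's representation theorem \cite{Klee}. If a closed convex set is neither an affine set nor a closed half of an affine set, then each relative interior point lies on a segment joining two relative boundary points \cite[Theorem 18.4]{Rock}.

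\begin{proposition}\label{prop:rep}
Let $K$ be admissible and indecomposable, and let $E$ be the set of $\vy$ such that $\exp\vy$ spans an extreme ray of $K$. Then
\[
L(K)=\conv E+\Ord(K).
\]
In particular, $K$ has an extreme ray with full support.
\end{proposition}
\begin{proof}
The right-hand side is contained in $L(K)$. For the converse let $\vy\in L(K)$ and $\vv=\exp\vy$, and take $W$ from Lemma \ref{lem:blocks}. The smallest face of $K$ containing $\vv$ is $K\cap(\vv\odot W)$, and it spans $\vv\odot W$. We use induction on $\dim W$. If $\dim W=1$ then $\vy\in E$, so assume that there are at least two blocks.

Let $G=L(K)\cap(\vy+W)$, a closed convex set. Because $W$ consists of the block-constant vectors, $\exp$ maps $\vy+W$ homeomorphically onto the positive part of $\vv\odot W$. Hence $G$ has affine hull $\vy+W$ and contains $\vy$ in its relative interior. Its relative boundary points are mapped to the relative boundary of the face, so the induction hypothesis places them in $\conv E+\Ord(K)$. There are three cases.

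If $G=\vy+W$, let $B$ be a block. Then $\vy+t\one_B$ and $\vy+t\one_{[d]\setminus B}$ lie in $L(K)$ for all $t$. So $B$ and its complement are supports, contrary to indecomposability.

If $G$ is a closed half of $\vy+W$, write $G=\{\vy+\sum_Bt_B\one_B:\sum_B\nu_Bt_B\leq1\}$. Since $G+\R\one=G$ we have $\sum_B\nu_B=0$, so some block has $\nu_B<0$. Then $\vy+t\one_B\in G$ for all $t\geq0$, which gives $\one_B\in\Ord(K)$. The point $\vy'=\vy+\one_B/\nu_B$ is on the relative boundary, and $\vy=\vy'+\one_B/|\nu_B|$ lies in $\conv E+\Ord(K)$.

Otherwise $\vy$ lies on a segment joining two relative boundary points of $G$, and we are done by convexity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We first identify the supports of $T$. If $\vv\in T$ and $v_i>0$, then Lemmas \ref{lem:dual}(b) and \ref{lem:faces} show that the support of $\vv$ contains a face containing $i$. So every support of $T$ is a lower set. Conversely, a lower set is a union of faces, and hence the support of a sum of vectors in $Z$.

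For a lower set $D$, let $T_D\subset\R^D$ be the cone of vectors in $T$ which vanish off $D$. By Lemma \ref{lem:dual}(a) it is admissible. Its supports are the lower sets contained in $D$, so $\Ord(T_D)=\Ord_D$ by \eqref{eq:layer}, and it is indecomposable when $D$ is connected. Since $T\subset\R^m_+$, extreme rays of $T_D$ are extreme rays of $T$.

\medskip\noindent\emph{Necessity.} Suppose $T=M$, so that all extreme rays of $T$ lie in $Z$. If $D$ is a connected lower set, Proposition \ref{prop:rep} gives an extreme ray with support $D$. By Lemma \ref{lem:faces}, $D$ is a face. This is (I).

Let $U$ be a component and apply Proposition \ref{prop:rep} to $T_U$. For $\vy\in E$, the vector $\exp\vy$ extended by zeros lies in $Z$, so $E\subset\cl Y_U$. Since $U$ is a face, Lemma \ref{lem:faces}(c) gives $Y_U\subset L(T_U)$. Therefore
\begin{equation}\label{eq:LT}
L(T_U)=\conv E+\Ord_U\subset\cl Y_U+\Ord_U\subset\cl(Y_U+\Ord_U)\subset L(T_U).
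\end{equation}
All of these sets coincide, and $L(T_U)$ is tropically convex. This is (II).

\medskip\noindent\emph{Sufficiency.} Assume (I) and (II). A lower set $D$ is a disjoint union of connected lower sets, which are faces. By Lemma \ref{lem:faces}(c),
\begin{equation}\label{eq:restrict}
\vz\odot\one_D\in M\quad\text{for all }\vz\in Z\text{ and all lower sets }D .
\end{equation}
Fix a component $U$, and let $\vy\in Y$ and $\vr\in\Ord_U$. The vector $\exp\vr$ is positive and lies in $\Ord_U$. By \eqref{eq:layer} and \eqref{eq:restrict}, the vector $\exp(\vy_U+\vr)$ extended by zeros lies in $M$. As $M$ is closed, the same holds for the exponential of every point of $\cl(Y_U+\Ord_U)$.

Now let $\vv\in T$ be positive. By (II) we may apply Lemma \ref{lem:dual}(c) to $K=\{\vy:\vy_U\in\cl(Y_U+\Ord_U)\}$. This gives $\vv\odot\one_U\in M$. Summing over components gives $\vv\in M$. Positive vectors are dense in $T$, so $T=M$. \qed

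\subsection{Solution recovery and other consequences}

Faces and tropical convexity are unaffected by translations and positive dilations. So $(\al,X)$ is exact if and only if $(\al,\rho X+\vb)$ is, for any $\rho>0$. In particular, shrinking a domain without changing its shape never makes an inexact cone exact. The theorem also bounds the number of terms.

\begin{corollary}\label{cor:count}
Suppose $(\al,X)$ is exact and no $(\al_i-\al_j)\cdot\vx$ with $i\neq j$ is constant on $X$. Then exponents which have the same smallest face are affinely independent, and there are at most $\dim X+1$ of them.
\end{corollary}
\begin{proof}
The monomials have distinct growth rates along a generic segment in $X$, so they are linearly independent and $M$ spans $\R^m$. For a component $U$, \eqref{eq:restrict} shows that $T_U$ spans $\R^U$, so $\cl Y_U+\Ord_U$ has interior by \eqref{eq:LT}. Let $C\subset U$ be a set of indices with the same smallest face. Vectors in $\Ord_U$ are constant on $C$, so $Y_C$ has interior. Both claims follow.
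\end{proof}

Suppose $\al_1=\bm{0}$ and $f=\Sig(\al,\vc)$, with infimum $f^\star_X$ over $X$. The dual SAGE relaxation minimizes $\vc\T\vv$ over $\vv\in T$ with $v_1=1$. An optimal $\vv$ need not have the form $\exp(\al\vx)$, even when the relaxation is exact. The remedy is to solve $\log\vv=\al\vx$ modulo the order cone, which is a convex feasibility problem.

\begin{corollary}\label{cor:recover}
Suppose $Y$ is closed and exact, and $[m]$ is connected. Let $\vv\in T$ be positive with $v_1=1$ and $\vc\T\vv=f^\star_X$. Then some $\vx\in X$ has $\log\vv-\al\vx\in\Ord_{[m]}$, and every such $\vx$ minimizes $f$ over $X$.
\end{corollary}
\begin{proof}
Existence follows from \eqref{eq:LT}. By \eqref{eq:layer} and \eqref{eq:restrict}, $\vv$ is a positive multiple of $\exp(\al\vx)$ plus a vector in $M$. The functional $\vc-f^\star_X\ve_1$ is nonnegative on both summands and zero on their sum.
\end{proof}

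\subsection{Two worked examples}\label{sec:ex1}

First let $X\subset\R$ be an interval of positive length with $k\in\{0,1,2\}$ unbounded ends, and let $\alpha_1<\cdots<\alpha_m$ with $m\geq2$. The faces are $[m]$ and $k$ singletons, so (I) always holds. Corollary \ref{cor:count} shows that exactness requires $m\leq k+2$. This bound is also sufficient. For instance, when $X=\R$ and $m=4$, the set $Y+\Ord_{[m]}$ is defined by two inequalities: the second and third points $(\alpha_i,y_i)$ each lie on or below the chord joining their neighbors. Each inequality has one negative coefficient, so (II) holds.

Next take a graph on $[n]$ and let $X=\R^n$. Use an exponent $2\ve_i$ for each vertex and $\ve_i+\ve_j$ for each edge, so that signomials are quadratic forms in $\exp\vx$. Lower sets are subgraphs and faces are induced subgraphs. On each component, $Y_U+\Ord_U$ is defined by $y_{ij}\leq(y_i+y_j)/2$, so (II) always holds. Condition (I) says that connected subgraphs are induced. Thus the pair is exact precisely when the graph is a forest, a condition familiar from conic relaxations of quadratic programs \cite{SL}.

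\section{Sign patterns and signomial programs}\label{sec:signs}

In applications the signs of many coefficients are known in advance. This section classifies exact sign patterns, describes what exactness means for optimization over compact sets, and determines how hard it is to test.

\subsection{Absorbing signs into the domain}

Given disjoint $P,N\subset[m]$, let $\Sigma=\{\vc:\vc_P\geq\bm{0},\ \vc_N\leq\bm{0}\}$. Its dual $\Sigma^\dagger$ consists of the vectors in $\Sigma$ which vanish off $P\cup N$. We call $Y$ \emph{$\Sigma$-exact} if $\Sigma\cap\nns(Y)\subset\sage(Y)$, and we put
\[
Y^\Sigma=Y+\Sigma^\dagger .
\]
This is again a lifted domain. For $\vc\in\Sigma$ and $\vr\in\Sigma^\dagger$ we have
\begin{equation}\label{eq:mono}
\vc\T\exp(\vy+\vr)\geq\vc\T\exp\vy .
\end{equation}

\begin{theorem}\label{thm:signs}
$Y$ is $\Sigma$-exact if and only if $Y^\Sigma$ is exact, that is, if and only if $Y^\Sigma$ satisfies (I) and (II).
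\end{theorem}
\begin{proof}
By \eqref{eq:mono}, $\nns(Y)$ and $\nns(Y^\Sigma)$ have the same intersection with $\Sigma$. Since $\sage(Y^\Sigma)\subset\sage(Y)$, exactness of $Y^\Sigma$ implies $\Sigma$-exactness of $Y$.

Conversely, let $Y$ be $\Sigma$-exact and $\vc\in\nns(Y^\Sigma)$. Sending $y_j\to+\infty$ shows $c_j\geq0$ for $j\in P$. Let $\vc'$ be obtained from $\vc$ by replacing each positive $c_j$ with $j\in N$ by zero. Sending those $y_j\to-\infty$ shows $\vc'\in\Sigma\cap\nns(Y^\Sigma)$, so $\vc'\in\sage(Y)$. The summands provided by Lemma \ref{lem:cancel} lie in $\Sigma$, so they are nonnegative on $Y^\Sigma$. Thus $\vc'$, and with it $\vc\geq\vc'$, lies in $\sage(Y^\Sigma)$.
\end{proof}

Often the order cone adds nothing. Assume $P,N\neq[m]$, let $\Gamma=\conv\{\al_j:j\notin N\}+\dom\sigma_X$, and consider the condition
\begin{equation}\label{eq:interior}
\text{for all }i\notin P\text{ and }j\notin N,\quad\al_i\in\epsilon\al_j+(1-\epsilon)\Gamma\ \text{ for some }\epsilon\in(0,1).
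\end{equation}
It holds if $X$ is bounded. It also holds if each $\al_i$ with $i\notin P$ is in the relative interior of $\conv\{\al_j:j\notin N\}$.

\begin{corollary}\label{cor:interior}
Under \eqref{eq:interior}, $Y$ is $\Sigma$-exact if and only if $\cl Y^\Sigma$ is tropically convex.
\end{corollary}
\begin{proof}
Let $i\notin P$ and $j\notin N$ be distinct. Condition \eqref{eq:interior} gives a vector $\vn=\epsilon\ve_j+(1-\epsilon)\vl-\ve_i$ which is bounded below on $Y$, where $\vl$ is a probability vector vanishing on $N$. Since $\vn\in\Sigma$, it is bounded below on $Y^\Sigma$. By Lemma \ref{lem:faces}(b), $j\preceq i$ in the preorder of $Y^\Sigma$. It follows that $[m]$ is connected and $\Ord_{[m]}\subset\R\one+\Sigma^\dagger$, so $Y^\Sigma+\Ord_{[m]}=Y^\Sigma$. For a lower set $D$, the vector $\one_D$ is then a recession direction of $Y^\Sigma$, so $D$ is a face by Lemma \ref{lem:faces}(d). Thus (I) holds, and (II) is the stated condition.
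\end{proof}

We can now say on which domains the Newton simplex theorem survives.

\begin{corollary}\label{cor:simplex}
Let $\al_1,\ldots,\al_d$ be affinely independent with $d\geq2$, and let $Y_0\subset\R^d$ be the lifted domain of $X$ for these exponents. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $X$-nonnegative signomial with nonnegative coefficients at $\al_1,\ldots,\al_d$, whose other terms are negative with exponents in $\conv\{\al_1,\ldots,\al_d\}$, is $X$-SAGE.
\item[(b)] $\cl Y_0$ is tropically convex.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $P=[d]$, and let $N$ index further exponents with barycentric coordinates $\vl^{(i)}$. Then $Y$ consists of the points $(\vy,(\vl^{(i)}\cdot\vy)_{i\in N})$ with $\vy\in Y_0$. Since $\vl^{(i)}\cdot(\vy\vee\vy')\geq\max(\vl^{(i)}\cdot\vy,\vl^{(i)}\cdot\vy')$, statement (b) makes $\cl Y^\Sigma$ tropically convex. Lemma \ref{lem:dual}(c) and Theorem \ref{thm:signs} give (a).

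Assume (a). For $\delta\in(0,1)$ use the $d$ exponents with coordinates $(1-\delta)\ve_j+\delta\one/d$. By Corollary \ref{cor:interior}, $\cl Y^\Sigma$ is tropically convex. Let $\vy,\vy'\in Y_0$ and $\vb=\vy\vee\vy'$, and let a bar denote the mean of the entries of a vector. There is $\vw\in Y_0$ with $\vw\leq\vb+\delta\one$ and
\[
(1-\delta)w_j+\delta\bar w\geq(1-\delta)b_j+\delta\min(\bar y,\bar y')-\delta\quad\text{for all }j .
\]
Since $\bar w\leq\bar b+\delta$, we get $\vw\to\vb$ as $\delta\to0$. So $\vb\in\cl Y_0$, and (b) follows by continuity.
\end{proof}

Statement (b) is automatic when $X=\R^n$ and when $d=2$. These cases give the theorems of \cite{IdW,Newton,Wang} and \cite{AETW} recalled in Section \ref{sec:back}.

\subsection{Optimization over compact sets}

Let $\al_1=\bm{0}$. The SAGE bound for $f=\Sig(\al,\vc)$ is $f^{\mathrm{SAGE}}_X=\sup\{\gamma:\vc-\gamma\ve_1\in\sage(Y)\}$. For a program with additional constraints,
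\begin{equation}\label{eq:sp}
\inf\{f(\vx):\vx\in X,\ \Sig(\al,\vg_l)(\vx)\leq0\text{ for }l\in[k]\},
\end{equation}
the basic dual relaxation of \cite[Section 3.2]{MCW} is
\begin{equation}\label{eq:relax}
\inf\{\vc\T\vv:\vv\in T,\ v_1=1,\ \vg_l\T\vv\leq0\text{ for }l\in[k]\}.
\end{equation}
A point $\vx\in X$ is \emph{stationary} if $\nabla f(\vx)\T(\vx'-\vx)\geq0$ for all $\vx'\in X$.

\begin{theorem}\label{thm:compact}
Let $X$ be compact and convex, $\al_1=\bm{0}$, and $1\notin P\cup N$. The first three statements below are equivalent, and they imply the last two. If $X$ is a polytope, all five are equivalent.
\begin{enumerate}
\item[(a)] $f^{\mathrm{SAGE}}_X=f^\star_X$ for every $\vc\in\Sigma$.
\item[(b)] Problems \eqref{eq:sp} and \eqref{eq:relax} have the same value for all $k\geq0$ and $\vc,\vg_1,\ldots,\vg_k\in\Sigma$.
\item[(c)] $Y^\Sigma$ is tropically convex.
\item[(d)] For every $\vc\in\Sigma$, the minimizers of $f$ over $X$ form a convex set.
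\item[(e)] For every $\vc\in\Sigma$, each stationary point of $f$ is a global minimizer over $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $Y^\Sigma$ is closed, and (a) is equivalent to $\Sigma$-exactness because $\sage(Y)$ is closed. So (a)$\Leftrightarrow$(c) is Corollary \ref{cor:interior}.

Since $[m]$ is the only face of $Y$, every nonzero $\vv\in T$ is positive. Thus (b) with $k=0$ gives $\vc-f^\star_X\ve_1\in T^\dagger$, which is (a). Assume (c) and let $\vv$ be feasible for \eqref{eq:relax}. Lemma \ref{lem:dual}(c) gives $\log\vv=\al\vx+t\one+\vr$ with $\vx\in X$ and $\vr\in\Sigma^\dagger$, and the first coordinate shows $t=0$. By \eqref{eq:mono}, $\vx$ is feasible for \eqref{eq:sp} and $f(\vx)\leq\vc\T\vv$. This proves (b).

Assume (a). The minimizers of $f$ are the common zeros in $X$ of the AGE summands of $f-f^\star_X$. Each summand is a monomial times a convex function which is nonnegative on $X$. This proves (d).

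Assume (c), and let $\vx$ be stationary. Adjust $c_1$ so that $f(\vx)=0$, and put $\vn=\vc\odot\exp(\al\vx)$. Then $\vn\in\Sigma$ and $\one\T\vn=0$, so $\vn\T(\vy-\al\vx)\geq0$ on $Y^\Sigma$. By Lemma \ref{lem:dual}(c), $\exp Y^\Sigma$ is the positive part of $\sage(Y^\Sigma)^\dagger$, so it is convex. For $\vx'\in X$, the function
\[
s\mapsto\vn\T\log\big((1-s)\exp(\al\vx)+s\exp(\al\vx')\big)
\]
therefore attains its minimum over $[0,1]$ at $s=0$. Its derivative there is $f(\vx')-f(\vx)$, which proves (e).

It remains to derive (c) from either (d) or (e) when $X$ is a polytope. We do so through the following property.
\begin{quote}
$(*)$ If $\vy_0\in Y^\Sigma$ and $\vn\T(\vy-\vy_0)\geq0$ on $Y^\Sigma$, then $\vn\T\exp(\vy-\vy_0)\geq0$ on $Y^\Sigma$.
\end{quote}

\emph{Step 1: each of (d) and (e) implies $(*)$.} Let $C=\{\vm\in\Sigma:\one\T\vm=0\}$, so that $C^\dagger=\R\one+\Sigma^\dagger$ and $Y^\Sigma=\al X+C^\dagger$. Given $\vy_0$ and $\vn$ as in $(*)$, we have $\vn\in C$. For $\vm\in C$ and $\vx\in X$ put $f_{\vm,\vx}(\vx')=\vm\T\exp(\al\vx'-\al\vx)$, a signomial with coefficients in $\Sigma$. We claim that
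\[
\vy_0=\al\vx+\vq\quad\text{for some }\vq\in C^\dagger\text{ and some }\vx\in X\text{ which minimizes }f_{\vn,\vx}\text{ over }X.
\]
Under (e) any representation $\vy_0=\al\vx+\vq$ will do, because $\vx$ is stationary for $f_{\vn,\vx}$.

Under (d), let $\vm(\vx)$ be the Euclidean projection of $\al\vx-\vy_0+\vn$ onto $C$, and let $\Phi(\vx)$ be the set of minimizers of $f_{\vm(\vx),\vx}$ over $X$. The correspondence $\Phi$ has a closed graph and nonempty convex values. By Kakutani's theorem \cite{Kakutani} there is $\vx\in\Phi(\vx)$. Put $\vm=\vm(\vx)$. The optimality conditions for the projection say that $\vq=\vm-(\al\vx-\vy_0+\vn)$ lies in $C^\dagger$ and $\vm\T\vq=0$. Thus
\[
\vy_1=\al\vx+\vq=\vy_0-\vn+\vm
\]
lies in $Y^\Sigma$, and stationarity of $\vx$ gives $\vm\T(\vy-\vy_1)\geq0$ on $Y^\Sigma$. Adding $\vm\T(\vy_0-\vy_1)\geq0$ and $\vn\T(\vy_1-\vy_0)\geq0$ yields $-\|\vm-\vn\|^2\geq0$. So $\vm=\vn$ and $\vy_1=\vy_0$, which proves the claim.

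Since $\vy_0\pm\vq\in Y^\Sigma$, we have $\vn\T\vq=0$. Write $\vq=t\one+\vr$ with $\vr\in\Sigma^\dagger$. The products $\nu_jr_j$ are nonnegative and sum to zero, so $\vy_0=\al\vx+t\one$ on the support of $\vn$. Now $f_{\vn,\vx}\geq f_{\vn,\vx}(\vx)=0$ on $X$. Hence $\vn\T\exp(\vy-\vy_0)\geq0$ on $Y$, and then on $Y^\Sigma$ by \eqref{eq:mono}.

\emph{Step 2: $(*)$ implies (c).} The set $Y^\Sigma$ is a polyhedron; let $V$ be the subspace parallel to its affine hull. For $\vn\in V^\perp$, apply $(*)$ to $\pm\vn$ at a relative interior point. This gives $\vn\T\exp\vu=0$ for all small $\vu\in V$, so $\vn$ is orthogonal to all entrywise powers of $\vu$. Thus $V$ contains the powers of its elements. Taking a generic element shows that $V$ is the space of block-constant vectors for some partition. So the affine hull is defined by equations $y_i-y_j=\text{const}$, and it is tropically convex.

Each facet of $Y^\Sigma$ is defined by an inequality $\vn\T(\vy-\vy_0)\geq0$, where $\vy_0$ is in the relative interior of the facet, $\one\T\vn=0$, and $\vn$ has at most one nonzero entry in each block. Suppose $\nu_i,\nu_k<0$ for $i\neq k$, with blocks $B_i,B_k$, and put $\vu=\one_{B_i}/\nu_i-\one_{B_k}/\nu_k$. Then $\vn\T\vu=0$, so $\vy_0+s\vu\in Y^\Sigma$ for small $s$. But
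\[
\vn\T\exp(s\vu)=\frac{s^2}{2}\Big(\frac1{\nu_i}+\frac1{\nu_k}\Big)+O(s^3)<0
\]
for small $s\neq0$, contrary to $(*)$. So each facet inequality has exactly one negative coefficient, and (c) follows.
\end{proof}

The polytope assumption cannot be dropped. Take the exponents $\bm{0},\ve_1,\ve_2$, no sign constraints, and the unit disc $X$. The boundary of $\exp X$ has positive curvature, since $1-\sin\theta\cos\theta(\sin\theta+\cos\theta)>0$. So $\exp X$ is strictly convex, and (d) and (e) hold. However, (c) fails because $\ve_1\vee\ve_2\notin X$.

For an illustration of (c), consider the objective $0.5\exp(x_1-x_2)-\exp x_1-5\exp(-x_2)$ of Example 1 in \cite{MCW}. List the constant term first, with $P=\{2\}$ and $N=\{3,4\}$. Every point of $Y^\Sigma$ satisfies $y_3+y_4\leq y_1+y_2$. If $\vx,\vx'\in X$ have the same value of $x_1-x_2$ but different values of $x_1$, then $\al\vx\vee\al\vx'$ violates this inequality. So this pattern is inexact on every compact convex set with interior.

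\subsection{The complexity of deciding exactness}

Conditions (I) and (II) each involve exponentially many checks in general. Unless $\mathrm{P}=\mathrm{NP}$, no criterion can be tested in polynomial time.

\begin{theorem}\label{thm:conp}
Given a rational matrix $\al$ and a nonempty polyhedron $X$ described by rational inequalities, deciding whether $(\al,X)$ is exact is coNP-complete. Hardness persists when $X$ is a cone on which nonnegative signomials over $\al$ have at most two negative terms.
\end{theorem}
\begin{proof}
Condition (b) of Lemma \ref{lem:faces} can be tested by linear programming. We compute $F(i)$ by starting from $S=\{i\}$ and repeatedly adding the positive support of a violating $\vn$. A violation of (I) is therefore certified by a set $D$.

A violation of (II) is certified by two points of the polyhedron $K=Y_U+\Ord_U$ whose maximum is not in $K$. Membership in $K$ is a linear program, and $K$ is defined by inequalities which individually have polynomial size \cite[Chapter 10]{Schrijver}. Fix the violated inequality and the coordinates in which the first point is larger. The two points then solve a linear system of polynomial size, so they can be chosen of polynomial size. Thus the problem is in coNP.

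Freund and Orlin \cite{FO} proved that it is coNP-complete to decide whether $\Lambda_2\subset\Lambda_1$, for a polytope $\Lambda_2$ given by inequalities and a polytope $\Lambda_1$ given as a convex hull of points. After an affine change of coordinates we may assume that both are nonempty and lie in the relative interior of the standard simplex of $\R^d$. Let $h_k(\vy)=\min_{\vl\in\Lambda_k}\vl\T\vy$ and
\[
Y=\{(\vy,s,t)\in\R^{d+2}:s\leq h_1(\vy),\ t\leq h_1(\vy),\ s+t\leq2h_2(\vy)\}.
\]
By linear programming duality, this lifted domain is the image of a polyhedral cone $X$ of polynomial size under a coordinate projection $\al$. We have $Y=Y^\Sigma$ for $P=[d]$ and $N=\{d+1,d+2\}$, so only two coefficients of a nonnegative signomial can be negative. Represent $Y$ with the identity as exponent matrix. For $i\in N$ and $\vl\in\Lambda_1$ we have $\ve_i-(\vl,0,0)\in\dom\sigma_Y$, and $\vl$ is positive, so \eqref{eq:interior} holds. By Theorem \ref{thm:signs} and Corollary \ref{cor:interior}, $Y$ is exact if and only if it is tropically convex.

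If $\Lambda_2\subset\Lambda_1$ then $h_1\leq h_2$. The third constraint is redundant, and $Y$ is tropically convex. Otherwise $h_2(\vy)<h_1(\vy)$ for some $\vy$. For large $R$ the points $(\vy,h_1(\vy),-R)$ and $(\vy,-R,h_1(\vy))$ lie in $Y$, while their maximum does not.
\end{proof}

\section{Exactness for polynomials}\label{sec:poly}

Now let $\al$ have nonnegative integer entries, and let $\nnp(\al,X)$ be the cone of coefficient vectors of polynomials $\sum_ic_i\vx^{\al_i}$ which are nonnegative on $X$. For domains in the nonnegative orthant, the polynomial cones of \cite{MCW} reduce to signomial cones. We treat the other tractable case, that of sign-symmetric domains.

\subsection{Sign-symmetric domains}

Let $X_0\subset\R^n$ be nonempty, closed, and convex, and put
\[
X=\cl\{\vx:\bm{0}<|\vx|,\ \log|\vx|\in X_0\},\qquad Y=\al X_0+\R\one .
\]
Let $N$ be the set of \emph{odd} indices, meaning those $i$ for which $\al_i$ has an odd entry. The other indices are \emph{even}. Put $\Sigma=\{\vc:\vc_N\leq\bm{0}\}$. Define $\hat\vc$ by $\hat c_i=-|c_i|$ for odd $i$ and $\hat c_i=c_i$ for even $i$. By \cite[Section 4.1]{MCW}, the conditional SAGE polynomial cone is
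\[
\psage(\al,X)=\{\vc:\hat\vc\in\sage(Y)\}.
\]

We assume that \emph{every face of $Y$ contains an even index}. This loses nothing when the exponents are distinct and $X_0$ has interior. Indeed, if a face $S$ has only odd indices, then the part of an $X$-nonnegative polynomial supported on $S$ is nonnegative on $X$ by Lemma \ref{lem:faces}(c). It averages to zero over sign changes, so it vanishes. We can then delete $S$ and repeat.

\begin{theorem}\label{thm:poly}
Under this assumption, $\psage(\al,X)=\nnp(\al,X)$ if and only if $Y^\Sigma$ satisfies (I), (II), and
\begin{enumerate}
\item[(III)] in each component of $Y^\Sigma$, the exponents with odd index are linearly independent modulo $2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\sg\in\{\pm1\}^n$ write $\sg^{\al}=(\sg^{\al_1},\ldots,\sg^{\al_m})$. Condition (III) says that on the odd indices of any one component, $\sg^{\al}$ takes every sign pattern.

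By the assumption and compactness, the even coordinates of $\vz\in Z$ bound its odd coordinates up to a constant. This has two consequences. First, $\nnp(\al,X)^\dagger$ is the convex hull of $\{\sg^{\al}\odot\vz:\vz\in Z\}$, since this closed cone has a compact base. Second, with $\Delta=\{\vd\in[0,1]^m:d_j=1\text{ for even }j\}$ we have $\cl\exp Y^\Sigma=Z\odot\Delta$. So the faces of $Y^\Sigma$ are obtained from those of $Y$ by deleting any set of odd indices, and each contains an even index.

\emph{Sufficiency.} Let $U$ be a component of $Y^\Sigma$. By (I), it is obtained from a face $S$ of $Y$ by deleting odd indices. For odd $i\in S$, the smallest face of $Y^\Sigma$ containing $i$ lies in $(S\setminus N)\cup\{i\}$ and contains an even index. That index belongs to $U$, so $i\in U$. Hence $U=S$ is a face of $Y$.

Let $\vc\in\nnp(\al,X)$ and $\vy\in Y$, so that $\vz=\exp(\vy)\odot\one_U\in Z$. By (III), choose $\sg$ with $\sg^{\al_i}c_i=-|c_i|$ for all odd $i\in U$. Then $\hat\vc\T\vz=\vc\T(\sg^{\al}\odot\vz)\geq0$. Summing over components gives $\hat\vc\in\Sigma\cap\nns(Y)$. By Theorem \ref{thm:signs}, $\hat\vc\in\sage(Y)$.

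\emph{Necessity.} If $\vc\in\Sigma\cap\nns(Y)$, then $\vc\in\nnp(\al,X)$ and $\hat\vc=\vc$. So $Y$ is $\Sigma$-exact, and (I) and (II) hold for $Y^\Sigma$. Let $M'=\conv(Z\odot\Delta)$, which is the dual SAGE cone of $Y^\Sigma$. For a component $U$, Proposition \ref{prop:rep} gives a vector $\vv$ with support $U$ which spans an extreme ray of $M'$.

Let $\vs\in\{\pm1\}^m$ equal $1$ on even indices. Each $\vc\in\nnp(\al,X)$ has $\hat\vc\in\Sigma\cap\sage(Y)\subset\nns(Y^\Sigma)$, so $\vc\T(\vs\odot\vv)\geq\hat\vc\T\vv\geq0$. Therefore
\[
\vs\odot\vv=\textstyle\sum_a\sg_a^{\al}\odot\vz^{(a)}\quad\text{for some }\vz^{(a)}\in Z\text{ and }\sg_a\in\{\pm1\}^n .
\]
The vector $\vw=\sum_a\vz^{(a)}$ dominates $\vv$ and agrees with it on even indices. So $\vv=\vw\odot\vd$ for some $\vd\in\Delta$.

If $w_i>v_i$ for an odd $i\in U$, then $\vv\pm\epsilon\ve_i\in\vw\odot\Delta\subset M'$ for small $\epsilon$. This contradicts extremality, because $\vv$ has a nonzero even entry. So $w_i=v_i$, which forces $\sg_a^{\al_i}=s_i$ whenever $z^{(a)}_i>0$. Extremality also shows that some $\vz^{(a)}\odot\vd$ is a positive multiple of $\vv$. For this $a$ we have $\sg_a^{\al_i}=s_i$ for all odd $i\in U$. As $\vs$ was arbitrary, (III) holds.
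\end{proof}

\subsection{A worked example}

For $n\geq2$, consider the polynomials $c_0+\sum_{i=1}^nc_i\prod_{j\neq i}x_j$ on $X=[-1/2,1/2]^n$. All nonconstant monomials are maximized at $\one/2$, so
\[
Y^\Sigma=\{\vy:y_i\leq y_0-(n-1)\log2\text{ for }i\in[n]\}.
\]
This set is tropically convex and has one component. The odd exponents are the rows of $\one\one\T-\bm{I}$, which is invertible modulo $2$ exactly when $n$ is even. So SAGE is exact for all coefficients if and only if $n$ is even.

Example 3 of \cite{MCW} is the case $n=7$ with $c_0=0$ and all other $c_i=-64$, where the SAGE bound $-7$ is tight. Changing $c_7$ to $+64$ leaves that bound unchanged but raises the minimum to $-5$.

\section{Discussion and Conclusion}

We have classified the exponents and convex domains for which conditional SAGE certificates capture all nonnegative signomials, with or without sign constraints, and we have done the same for polynomials on sign-symmetric domains. There are three obstructions: a connected lower set which is not a face, a failure of tropical convexity, and a linear dependence modulo $2$. Our results do not cover nonconvex $X$, where the conditional SAGE cones are not known to be tractable in general. They also concern whole families of functions, and an individual signomial in an inexact family may well have a certificate.

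Two questions seem worth pursuing. The first is whether the equivalence between exactness and convexity of minimizer sets has an analog for unbounded polyhedra, where minimizers at infinity must be taken into account. The second concerns branch-and-bound. Since exactness depends on the shape of a domain rather than its size, it would be useful to have branching rules which make $Y^\Sigma$ tropically convex, or nearly so, on each piece.

\end{document}
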